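# On the Complexity of a Primal-Dual Second-Order Corrector Interior Point Algorithm with Averaging for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis [4] proved that the Primal-Dual Second-Order Corrector (PDSOC) algorithm for Linear Programming (LP) takes $\mathcal O(n^{3/4}\log(1/\epsilon))$ iterations from a strictly feasible point, if its centring parameters decrease to a positive limit. We study a deterministic variant that keeps both search directions and the quadratic step, but chooses the stepsize differently and periodically restarts from the average of its recent iterates. For a strictly feasible start and centring parameters in a fixed closed subinterval of $(0,1)$, the factor $n^{3/4}$ is replaced by $\min\{\sqrt n\log^6 n,\ n_*n^{o(1)}\}$. Here $n_*$ is at most the number of facets of either feasible polyhedron. It is also at most the number of indices that the initial duality gap leaves undecided, in a sense that we define (or one, if there are none). Redundant constraints therefore cost only a subpolynomial factor. We also obtain a polynomial bound when the centring parameters are only bounded away from one, and may vanish. The constants depend on the centrality of the starting point and on the range of the centring parameters. They are large, so the results are of theoretical interest.

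## 1 Introduction

The primal-dual Interior Point Methods (IPMs) used for Linear Programming (LP) work in a wide neighbourhood of the central path and aim at a large reduction of the duality gap on each iteration (see [18] for an account). Their prototype is the Primal-Dual (PD) algorithm of Kojima et al. [12], whose long-step version takes $\mathcal O(nL)$ iterations. Here $n$ is the number of variables and $L$ is proportional to the logarithm of the required reduction of the gap. The Primal-Dual Second-Order Corrector (PDSOC) algorithm [4, 19] adds to the PD step a corrector, scaled by the square of the stepsize. Cartis [4, Theorem 4.4] proved that it takes $\mathcal O(n^{3/4}L)$ iterations with a linesearch due to Powell, provided that the starting point is strictly feasible and the centring parameters decrease monotonically to a positive limit. The same order follows from Zhang and Zhang [19] for the usual long-step linesearch.

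In this paper we improve that bound without altering either linear system. We group the PDSOC iterations into cycles, within which the stepsize and the centring parameter are constant, and we start each cycle from the average of the iterates of the previous one. Averaging turns out to raise the complementarity product of every variable that has moved quickly. Essentially, it raises the product by more than the individual steps have lowered it. This keeps the iterates in a wide neighbourhood. It also limits how often any one variable can restrict the stepsize, because no product can exceed $n$ times the mean product.

Our main result is Theorem 4.9. For a strictly feasible start and any centring parameters in a fixed closed subinterval of $(0,1)$, it bounds the number of iterations by

$$\mathcal O\Big(\min\Big\{\sqrt n\,\log^6(2n),\ \ n_*\exp\big(C\sqrt{\log(2n)}\big)\Big\}\,L\Big). \tag{1.1}$$

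Every evaluation of the search directions is counted, including those spent on rejected stepsizes. As in [4], the constants depend on the centrality of the starting point and on the range of the centring parameters. The number $n_*\le n$ is defined in Section 2. It does not exceed the number of facets of the primal or of the dual feasible set, and it is also small when the initial duality gap already determines the status of most variables. The algorithm does not need to know $n_*$, and it makes no attempt to detect redundancy.

Centring parameters that are proportional to the duality gap are considered in [4, Section 5], where the lack of a polynomial bound for them is pointed out. For our variant, $\mathcal O((\sqrt n+L)L\log^6(2n))$ iterations suffice whenever the centring parameters are bounded away from one, even if they are zero (Corollary 5.1). All our bounds remain true when the corrector is omitted.

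Other ways of improving the exponent $3/4$ are known. Ai and Zhang [1] obtain $\mathcal O(\sqrt nL)$ iterations in a wide neighbourhood by changing the Newton direction, and Liu, Liu and Cong [14] add a second-order corrector to that direction. Methods whose order grows with $n$ reach the same bound [11, 15, 17]. In the worst case, (1.1) exceeds these bounds by a polylogarithmic factor. It is smaller than them by a power of $n$ whenever $n_*\le n^{1/2-\delta}$ for a fixed $\delta>0$. On the redundant Klee–Minty cubes of [8], where following the central path closely takes nearly $\sqrt n$ iterations, it is $n^{o(1)}L$.

Lee and Sidford [13] replace $n$ by the rank of the constraint matrix, up to logarithmic factors, by computing weights for the barrier explicitly. Their bound is better than ours when $n_*$ is a number of facets. In general, however, $n_*$ can be logarithmic in $n$ while the rank is proportional to $n$ (Section 6). The instance-dependent bound of Allamigeon et al. [2] is free of $L$, but retains a power of $n$. We know of no published bound like (1.1) for a method that uses only the standard directions, with centring parameters bounded away from one. We do not claim a better bound for the algorithm of [4] without the modifications above.

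Several ingredients have precedents. Restarting from an average is used in first-order methods for LP [3]. Increasing the weights of troublesome constraints is central to the algorithms of Clarkson [6] and Mądry [16], whereas here it happens implicitly. The expansion in Lemma 4.2 is of a kind familiar in numerical integration [10], and Lemma 4.5 rests on Markov's inequality for polynomials [5].

Section 2 collects terminology and defines $n_*$. Section 3 describes and motivates the algorithm and its two stepsize procedures. Section 4 contains the complexity analysis, and Section 5 applies it to small centring parameters. Section 6 gives examples, and Section 7 concludes.

## 2 Some LP theory and terminology

We consider the pair of problems

$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ \ x\ge0, \tag{P}$$

$$\max\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\ \ s\ge0, \tag{D}$$

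where $A\in\mathbb R^{m\times n}$ and $1\le m<n$. A feasible triplet $w=(x,y,s)$ is *strictly feasible* if $x>0$ and $s>0$. Following [4], we say that the **IPM conditions** hold if $A$ has full row rank and a strictly feasible point exists. We fix such a point $w^0$.

Products and quotients of vectors are taken componentwise, and $e=(1,\ldots,1)$. Every triplet that satisfies the equality constraints has

$$x^\top s=c^\top x-b^\top y, \tag{2.1}$$

so the duality gap is an affine function of such triplets. For strictly feasible $w$, let

$$\mu(w):=\frac{x^\top s}{n},\qquad \rho(w):=\frac{xs}{\mu(w)} .$$

The components of $\rho(w)$ are positive and sum to $n$. The wide neighbourhood $\mathcal N_\gamma$ consists of the strictly feasible points with $\rho(w)\ge\gamma e$.

Let $\mathcal K$ be the set of feasible triplets with $x^\top s\le2(x^0)^\top s^0$. We call an index $i$ *settled* if

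$$\sup_{\mathcal K}x_i\le100\inf_{\mathcal K}x_i\qquad\text{or}\qquad\sup_{\mathcal K}s_i\le100\inf_{\mathcal K}s_i. \tag{2.2}$$

The factor $100$ is chosen for definiteness. A nonempty set $J\subseteq\{1,\ldots,n\}$ is *controlling* if at least one of the following holds:

1. $Ax=b$ and $x_J\ge0$ imply $x\ge0$;
2. $A^\top y+s=c$ and $s_J\ge0$ imply $s\ge0$;
3. every index outside $J$ is settled.

We let $n_*$ be the least cardinality of a controlling set. Choosing one inequality for each facet of the primal or of the dual feasible set gives a set of type 1 or 2, respectively.

## 3 The averaged PDSOC algorithm

### 3.1 Description of the algorithm

Let $w$ be strictly feasible and let $\sigma\in[0,1)$. The Newton direction $dw$ and the corrector $dw^c$ solve

$$A\,dx=0,\quad A^\top dy+ds=0,\quad s\,dx+x\,ds=\sigma\mu(w)e-xs, \tag{3.1}$$

$$A\,dx^c=0,\quad A^\top dy^c+ds^c=0,\quad s\,dx^c+x\,ds^c=-\kappa\,dx\,ds, \tag{3.2}$$

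and the step of size $\theta$ leads to

$$w^+=w+\theta\,dw+\theta^2dw^c. \tag{3.3}$$

The value $\kappa=1$ gives the PDSOC step of [4], and $\kappa=0$ gives the PD step. We fix $\kappa\in\{0,1\}$ and treat both together. An *iteration* is one solution of (3.1) and (3.2).

Since $dx^\top ds=0$, the affine function (2.1) has derivative $-(1-\sigma)x^\top s$ along $dw$ and derivative zero along $dw^c$. Hence

$$(x^+)^\top s^+=[1-\theta(1-\sigma)]\,x^\top s. \tag{3.4}$$

The relative directions $u:=dx/x$, $v:=ds/s$, $u^c:=dx^c/x$ and $v^c:=ds^c/s$ satisfy

$$u+v=r:=\frac{\sigma e}{\rho(w)}-e,\qquad u^c+v^c=-\kappa uv. \tag{3.5}$$

It follows that

$$\frac{x^+-x}{x}+\frac{s^+-s}{s}=\theta r-\frac{\kappa\theta^2}{4}r^2+\frac{\kappa\theta^2}{4}(u-v)^2. \tag{3.6}$$

A *run* is a sequence $w^{(0)},\ldots,w^{(N)}$ obtained by applying (3.3) $N$ times, with the same $\sigma$ and $\theta$. The directions are recomputed at each point.

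**The averaged PDSOC algorithm:**

Let a strictly feasible $w^0$, a tolerance $\epsilon>0$ and bounds $0\le\underline\sigma\le\overline\sigma<1$ be given. Set

$$\gamma:=\min\Big\{\frac1{16},\ \frac12\min_i\rho_i(w^0)\Big\},\qquad M:=\frac{5\sqrt n}{\gamma},\qquad L:=\frac{\max\{1,\log((x^0)^\top s^0/\epsilon)\}}{1-\overline\sigma}. \tag{3.7}$$

Choose $\tau\in[0,1/(6L)]$ such that $\nu:=\max\{\underline\sigma,\tau\}>0$. In cycle $k=0,1,\ldots$, do:

Step 1: If $(x^k)^\top s^k\le\epsilon$, STOP.

Step 2: Choose any $\sigma^k\in[\underline\sigma,\overline\sigma]$.

Step 3: Compute a run $w^{(0)}=w^k,\ldots,w^{(N)}$ with $\sigma=\sigma^k$, by one of the procedures of Subsection 3.3. Use the fixed procedure if it has so far consumed no more iterations than the ratio procedure. Otherwise use the ratio procedure.

Step 4: Set $w^{k+1}:=\frac1{N+1}\sum_{j=0}^Nw^{(j)}$. $\diamond$

### 3.2 A motivation for the averaging

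The following calculation is only an illustration, and is not used in the proofs. By (3.5), if $|u_i|$ is large at a point of $\mathcal N_\gamma$, then $v_i\approx-u_i$. Suppose, then, that $x_i^{(j)}=(1+\alpha)^j$ and $s_i^{(j)}=(1-\alpha)^j$. Each step multiplies $x_is_i$ by $1-\alpha^2$. The averages, on the other hand, satisfy

$$\log(x_i^{k+1}s_i^{k+1})=\frac{N(N-4)}{12}\,\alpha^2+\mathcal O(\alpha^4)\qquad(\alpha\to0).$$

The loss is governed by the sum of the squared increments, and the gain by the variance of the whole run. The gain prevails unless the variable oscillates rapidly. We shall exclude such oscillation by showing that every variable follows a polynomial of low degree in $j$.

### 3.3 Stepsize procedures

Each procedure has a degree $p$ and uses runs of length $N=(4p)^6$. Each returns a stepsize $\theta$ that is at most

$$\hat\theta:=\frac{2\gamma^2}{N}\max\{\sigma^k,\tau\}. \tag{3.8}$$

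**The fixed stepsize procedure** Let $p$ be the least positive integer with $2^p\ge4M(4p)^6$, so that $p=\mathcal O(\log M)$. Compute the run with

$$\theta:=\min\Big\{\hat\theta,\ \frac1{32NM}\Big\}. \tag{3.9}$$

**The ratio stepsize procedure** Let

$$\ell:=1+\big\lceil\sqrt{\log_2M}\,\big\rceil,\qquad p:=2^{\ell+1},\qquad\eta:=N^{-4},\qquad\theta_{\max}:=\min\Big\{\hat\theta,\ \frac{\gamma\eta^2}{2}\Big\}. \tag{3.10}$$

Thus $N=2^{6\ell+18}$ and $N^{\ell-1}\ge M^6\ge4M$.

A *trial* of $\theta$ computes the run with this stepsize, and checks before each step that

$$\max\big\{\theta\|u\|_\infty,\ \theta\|v\|_\infty,\ \theta^2\|u^c\|_\infty,\ \theta^2\|v^c\|_\infty\big\}\le\eta. \tag{3.11}$$

The trial is abandoned at the first failure. If all $N$ checks succeed, we call $\theta$ *admissible*, and we let $\chi(\theta)$ be the largest value of the left-hand side of (3.11) along the run.

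First try $\theta_{\max}$, and accept it if it is admissible. Otherwise bisect the interval $[0,\theta_{\max}]$, as follows:

- an inadmissible midpoint becomes the right endpoint;
- an admissible midpoint with $\chi<\eta/2$ becomes the left endpoint;
- an admissible midpoint with $\chi\ge\eta/2$ is accepted.

## 4 On the convergence and complexity of the averaged PDSOC algorithm

The IPM conditions are assumed throughout this section, whose main results are Theorem 4.9 and Corollary 4.10. Lemmas 4.1–4.6 concern one cycle that starts from a point $w^k\in\mathcal N_\gamma$, and we write $\sigma=\sigma^k$. Lemma 4.7 will show that every cycle does start from such a point.

Let $\omega:=\rho(w^k)$ and $\|z\|_\omega^2:=\sum_i\omega_i|z_i|^2$ for $z\in\mathbb C^n$. Then

$$\|z\|_\infty\le\frac{\|z\|_\omega}{\sqrt\gamma},\qquad\|e\|_\omega=\sqrt n,\qquad\|e/\omega\|_\omega\le\sqrt{n/\gamma}. \tag{4.1}$$

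The subspaces

$$\mathcal U:=\{z/x^k:\ z\in\mathbb C^n,\ Az=0\},\qquad\mathcal V:=\{(A^\top z)/s^k:\ z\in\mathbb C^m\}$$

are orthogonal complements for the corresponding Hermitian inner product. We describe a run by

$$Z^{(j)}=(\xi^{(j)},\zeta^{(j)}):=\big(x^{(j)}/x^k-e,\ s^{(j)}/s^k-e\big).$$

We call the run *regular* if it has the following two properties.

- $\|Z^{(j)}\|_\infty\le1/8$ for $0\le j\le N$.
- For each of the $2n$ components of $Z^{(j)}$, some real polynomial in $j$ of degree at most $p$ differs from that component by at most $\theta$ for all $0\le j\le N$.

The first four lemmas show that both procedures return regular runs. Let $\Omega:=\{(\xi,\zeta)\in\mathbb C^{2n}:\|(\xi,\zeta)\|_\infty<1/4\}$.

**Lemma 4.1** *(a) For $(\xi,\zeta)\in\Omega$ and $z\in\mathbb C^n$, the equation $(e+\zeta)f+(e+\xi)g=z$ has a unique solution $(f,g)\in\mathcal U\times\mathcal V$, and*

$$\big(\|f\|_\omega^2+\|g\|_\omega^2\big)^{1/2}\le\tfrac85\|z\|_\omega .$$

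*(b) There are holomorphic maps $H=(\hat u,\hat v)$ and $H^c=(\hat u^c,\hat v^c)$ from $\Omega$ to $\mathcal U\times\mathcal V$ such that every run satisfies*

$$Z^{(j+1)}=Z^{(j)}+\theta H(Z^{(j)})+\theta^2H^c(Z^{(j)}) \tag{4.2}$$

*while $Z^{(j)}\in\Omega$. On $\Omega$ we have*

$$\|\hat u\|_\omega^2+\|\hat v\|_\omega^2\le\gamma M^2,\qquad\|H\|_\infty\le M,\qquad\|H^c\|_\infty\le M^2. \tag{4.3}$$

**Proof.** (a) By orthogonality, $\|f+g\|_\omega^2=\|f\|_\omega^2+\|g\|_\omega^2$, and so $\|\zeta f+\xi g\|_\omega\le\frac{\sqrt2}{4}\|f+g\|_\omega$. Since $1-\sqrt2/4>5/8$, any solution obeys the stated bound. The linear map $(f,g)\mapsto(e+\zeta)f+(e+\xi)g$ is therefore injective. It acts between spaces of dimension $n$, so it is bijective.

(b) Define the maps by

$$(e+\zeta)\hat u+(e+\xi)\hat v=\sigma\pi\,e/\omega-(e+\xi)(e+\zeta),\qquad(e+\zeta)\hat u^c+(e+\xi)\hat v^c=-\kappa\hat u\hat v, \tag{4.4}$$

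where $\pi:=\frac1n\sum_i\omega_i(1+\xi_i)(1+\zeta_i)$. They are holomorphic by (a) and Cramer's rule. At a point of a run we have $\pi=\mu(w^{(j)})/\mu(w^k)$, and (4.4) consists of the last equations of (3.1) and (3.2) divided by $x^ks^k$. This gives (4.2).

By (4.1), the first right-hand side in (4.4) has norm at most $\frac{25}{8}\sqrt{n/\gamma}$. Part (a) now gives the first bound in (4.3), and (4.1) gives the second. Finally,

$$\|\hat u\hat v\|_\omega\le\|\hat u\|_\omega\|\hat v\|_\omega/\sqrt\gamma\le\sqrt\gamma M^2/2,$$

which yields the third bound in the same way. □

**Lemma 4.2** *The fixed procedure returns a regular run.*

**Proof.** Let $R:=1/(16NM)$. Replace $\theta$ in (4.2) by a complex number $t$ with $|t|\le R$, and start from $Z^{(0)}(t)=0$. By (4.3), each step has $\infty$-norm at most $2|t|M\le1/(8N)$. Hence $Z^{(j)}(t)$ is defined, holomorphic and bounded by $1/8$ for $j\le N$. Write $Z^{(j)}(t)=\sum_{q\ge1}z_q(j)t^q$. Cauchy's estimates give $\|z_q(j)\|_\infty\le R^{-q}/8$.

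We claim that $z_q(j)$ is a polynomial in $j$ of degree at most $q$. Expand $H$ and $H^c$ at the origin and compare the coefficients of $t^q$ in (4.2). This expresses $z_q(j+1)-z_q(j)$ as a finite sum of fixed multilinear expressions in $z_{q_1}(j),\ldots,z_{q_l}(j)$, with $l\ge0$ and $q_1+\cdots+q_l\le q-1$. By induction on $q$, this difference is a polynomial of degree at most $q-1$, and the claim follows.

Since $\theta\le R/2$, truncating the series after the term of order $p$ causes an error of at most

$$\tfrac14(\theta/R)^{p+1}\le4NM\,2^{-p}\,\theta\le\theta .$$

The real parts of the truncated series are the required polynomials. □

For the ratio procedure, let $h:=4N\eta=4N^{-3}$. A step that passes (3.11) multiplies each variable by a number in $[1-2\eta,1+2\eta]$. Consequently, if the first $j$ checks of a trial succeed, then

$$\|Z^{(j)}\|_\infty\le(1+2\eta)^N-1\le h\le1/8. \tag{4.5}$$

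**Lemma 4.3** *The ratio procedure accepts a stepsize after at most $N\log_2(20M^2)+2$ trials.*

**Proof.** By Cauchy's estimate, a holomorphic function that is bounded by $B$ on $\Omega$ has Lipschitz constant $8B$, for the $\infty$-norm, on $\{\|Z\|_\infty\le1/8\}$. On this set, and for $\theta\in[0,1]$, the right-hand side of (4.2) thus has Lipschitz constant $17M^2$ in $Z$ and $3M^2$ in $\theta$. The same constants are valid for the vectors tested in (3.11), which are $\theta\hat u/(e+\xi)$, $\theta\hat v/(e+\zeta)$, $\theta^2\hat u^c/(e+\xi)$ and $\theta^2\hat v^c/(e+\zeta)$.

Put $\Lambda:=20M^2$. Let $\theta,\theta'\in[0,\theta_{\max}]$, where $\theta$ is admissible, $\chi(\theta)<\eta/2$ and $|\theta-\theta'|\le\eta\Lambda^{-N}/2$. We use induction on $j$, together with (4.5). The $j$th points of the two trials differ by at most $\Lambda^j|\theta-\theta'|$, and the vectors tested there differ by at most $\Lambda^{j+1}|\theta-\theta'|\le\eta/2$. Hence every check succeeds for $\theta'$, which is therefore admissible.

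During the bisection, the left endpoint is admissible with $\chi<\eta/2$ and the right endpoint is inadmissible. So the interval is always longer than $\eta\Lambda^{-N}/2$. Its initial length is at most $\eta/2$, and the result follows. □

The stepsize accepted by the ratio procedure may be far larger than $1/M$, in which case the proof of Lemma 4.2 does not apply. We use instead the fact that the equations (4.4) are quadratic.

**Lemma 4.4** *The run of any admissible $\theta\in(0,\theta_{\max}]$ is regular.*

**Proof.** The first requirement is (4.5). For $0\le j<N$, let $(f^{(j)},g^{(j)}):=\theta H(Z^{(j)})$ and $(f^{c,(j)},g^{c,(j)}):=\theta^2H^c(Z^{(j)})$. We regard $f,g,f^c,g^c,\xi,\zeta$ as sequences indexed by $0\le j<N$. By (3.11) and (4.5), all their entries have modulus at most $h$. Equations (4.4), (4.2) and (3.4) give

$$\begin{aligned}f+g&=\theta\sigma\pi_j\,e/\omega-\theta e-\theta(\xi+\zeta+\xi\zeta)-\zeta f-\xi g,\\ f^c+g^c&=-\kappa fg-\zeta f^c-\xi g^c,\end{aligned} \tag{4.6}$$

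$$\xi^{(j)}=\sum_{l<j}(f+f^c)^{(l)},\qquad\zeta^{(j)}=\sum_{l<j}(g+g^c)^{(l)}, \tag{4.7}$$

where $\pi_j=[1-\theta(1-\sigma)]^j$.

Let $\Pi_q$ be the orthogonal projection of $\mathbb R^N$ onto the sequences that are polynomials in $j$ of degree at most $q$. For a sequence $\phi$ of vectors, with component sequences $\phi_i\in\mathbb R^N$, define the seminorm

$$E_q(\phi):=\Big(\sum_{i=1}^n\omega_i\|\phi_i-\Pi_q\phi_i\|_2^2\Big)^{1/2}.$$

It is nonincreasing in $q$. We need four properties.

(i) The operator $I-\Pi_q$ forms linear combinations of the terms of a sequence. It therefore preserves the property of taking values in $\mathcal U$, or in $\mathcal V$. Hence $E_q(f)^2+E_q(g)^2=E_q(f+g)^2$, and likewise for $f^c$ and $g^c$.

(ii) If the entries of $\phi$ and $\psi$ are bounded in modulus by $h$, then

$$E_{2q}(\phi\psi)\le\sqrt N\,h\,\big(E_q(\phi)+E_q(\psi)\big).$$

Indeed,

$$\phi_i\psi_i-(\Pi_q\phi_i)(\Pi_q\psi_i)=(\phi_i-\Pi_q\phi_i)\psi_i+(\Pi_q\phi_i)(\psi_i-\Pi_q\psi_i),$$

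and $\|\Pi_q\phi_i\|_\infty\le\|\phi_i\|_2\le\sqrt Nh$.

(iii) The partial sums of $\Pi_q\phi_i$ form a polynomial of degree at most $q+1$. For $0\le j\le N$, they differ from the partial sums of $\phi_i$ by at most $\sqrt N\|\phi_i-\Pi_q\phi_i\|_2$. Setting

$$\Phi_q:=E_q(f)+E_q(g)+E_q(f^c)+E_q(g^c),$$

we deduce from (4.7) that $E_{q+1}(\xi)+E_{q+1}(\zeta)\le N\Phi_q$.

(iv) The binomial expansion of $\pi_j$, truncated after order $q$, is a polynomial in $j$ of degree at most $q$. By Taylor's theorem, its error is at most $(N\theta)^{q+1}\le N^{-q-1}$. With $B:=4\sqrt{N\gamma}\,M\theta$, it follows from (4.1) that

$$E_q(\theta\sigma\pi_j\,e/\omega)\le\tfrac1{20}BN^{-q-1}.$$

Now apply $E_{2q+2}$ to the two equations (4.6) and add. The term $\theta e$ is constant and contributes nothing. We bound the products by (ii), with $q+1$ in place of $q$, and use $\theta\le h$. The value of $E_{q+1}$ at each of the six sequences then has a total coefficient of at most $4\sqrt Nh$. By (iii), these six values sum to at most $(N+1)\Phi_q$. Using (i) and (iv), we obtain

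$$\Phi_{2q+2}\le\sqrt2\Big(4\sqrt N\,h\,(N+1)\,\Phi_q+\tfrac1{20}BN^{-2q-3}\Big)\le\frac{\Phi_q}{2N}+\frac B2N^{-2q-3}. \tag{4.8}$$

The last inequality holds because $h=4N^{-3}$ and $N\ge4096$.

By (4.3), $\|f^{(j)}\|_\omega$ and $\|g^{(j)}\|_\omega$ are at most $\sqrt\gamma M\theta$. The same bound holds for $f^{c,(j)}$ and $g^{c,(j)}$, by Lemma 4.1(a) and $\|f^{(j)}g^{(j)}\|_\omega\le h\|g^{(j)}\|_\omega$. Thus $\Phi_0\le B$.

Let $q_l:=2^{l+1}-2$, so that $q_0=0$ and $q_{l+1}=2q_l+2$. Since $2q_l+3\ge l+1$, induction in (4.8) gives $\Phi_{q_l}\le BN^{-l}$ for all $l\ge0$. Take $l=\ell$ and use (iii) again. On $0\le j\le N$, every component of $Z^{(j)}$ lies within

$$\sqrt{N/\gamma}\;\Phi_{q_\ell}\le4MN^{1-\ell}\,\theta\le\theta$$

of a polynomial of degree at most $q_\ell+1\le p$. □

We turn to the effect of averaging. Markov's inequality [5] states that a real polynomial $P$ of degree at most $p$ satisfies $\max_{[0,N]}|P'|\le(2p^2/N)\max_{[0,N]}|P|$. We write

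$$\lambda_j:=\frac{N-j}{N+1}\quad(0\le j<N),\qquad\text{so that}\qquad\frac1{N+1}\le\lambda_j\le1,\quad\sum_j\lambda_j=\frac N2 .$$

**Lemma 4.5** *Let $p\ge1$ and $N\ge(4p)^6$. Let $\xi_0=0,\xi_1,\ldots,\xi_N$ be numbers in $[-1/8,1/8]$ that lie within $\theta$ of a polynomial in $j$ of degree at most $p$. Let $\bar\xi$ be their mean, and let $\alpha_j:=(\xi_{j+1}-\xi_j)/(1+\xi_j)$. Then*

$$\log(1+\bar\xi)\ge\sum_{j<N}\lambda_j\alpha_j+\sum_{j<N}\alpha_j^2-24N\theta^2 .$$

**Proof.** Let $V:=\frac1{N+1}\sum_j(\xi_j-\bar\xi)^2$ and $D:=\sum_{j<N}(\xi_{j+1}-\xi_j)^2$. Take a polynomial $P$ of degree at most $p$ with $|\xi_j-\bar\xi-P(j)|\le\theta$ for all $j$, and let $Y:=\max_{[0,N]}|P|$. Markov's inequality gives $|\xi_{j+1}-\xi_j|\le2p^2Y/N+2\theta$, whence

$$D\le8p^4Y^2/N+8N\theta^2 .$$

It also gives $|P|\ge Y/2$ on a subinterval of $[0,N]$ of length $N/(4p^2)$. This subinterval contains at least $(N+1)/(8p^2)$ integers, and at each of them $(\xi_j-\bar\xi)^2\ge Y^2/8-\theta^2$. Hence $Y^2\le64p^2V+8\theta^2$. Since $N\ge4096p^6$, we conclude that

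$$D\le V/8+9N\theta^2. \tag{4.9}$$

The second derivative of $\log(1+t)$ is below $-2/3$ on $[-1/8,1/8]$. Also $|\alpha_j|\le2/7$, so $\log(1+\alpha_j)\ge\alpha_j-\alpha_j^2$. Therefore

$$\log(1+\bar\xi)-\frac V3\ \ge\ \frac1{N+1}\sum_{j=0}^N\log(1+\xi_j)=\sum_{j<N}\lambda_j\log(1+\alpha_j)\ \ge\ \sum_{j<N}\lambda_j\alpha_j-\sum_{j<N}\alpha_j^2 .$$

Finally, (4.9) and $\sum_j\alpha_j^2\le\frac{64}{49}D$ give

$$V/3\ge\tfrac83D-24N\theta^2\ge2\sum_j\alpha_j^2-24N\theta^2 .$$

Adding the last two displays proves the lemma. □

To the run accepted in cycle $k$ we attach its *duration* $T^k:=N\theta/2$ and its *gains*

$$G_i^k:=\sum_{j<N}\left[\Big(\frac{x_i^{(j+1)}-x_i^{(j)}}{x_i^{(j)}}\Big)^2+\frac{\kappa\theta^2}{4(N+1)}\big(u_i^{(j)}-v_i^{(j)}\big)^2\right],\qquad i=1,\ldots,n. \tag{4.10}$$

By (3.8),

$$T^k\le\gamma^2\max\{\sigma^k,\tau\}\le1/256. \tag{4.11}$$

**Lemma 4.6** *The point $w^{k+1}$ is strictly feasible, and*

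$$\mu(w^{k+1})\le\big[1-(1-\sigma^k)T^k/2\big]\,\mu(w^k). \tag{4.12}$$

*Moreover,*

$$\log\frac{\rho_i(w^{k+1})}{\rho_i(w^k)}\ge G_i^k-(2\sigma^k+\tau)T^k\qquad\text{for every } i, \tag{4.13}$$

$$\log\frac{\rho_i(w^{k+1})}{\rho_i(w^k)}\ge-\tau T^k\qquad\text{if }\rho_i(w^k)\le1/4. \tag{4.14}$$

**Proof.** Write $T=T^k$. The run is regular by Lemmas 4.2 and 4.4, so its points and their average are strictly feasible. We use (2.1), (3.4) and the inequality $(1-t)^j\le1-jt+\binom j2t^2$ for $t\in[0,1]$. They give

$$\frac{\mu(w^{k+1})}{\mu(w^k)}=\frac1{N+1}\sum_{j=0}^N[1-\theta(1-\sigma)]^j\le1-(1-\sigma)T+\frac23(1-\sigma)^2T^2, \tag{4.15}$$

which implies (4.12).

Along the run, $1-2T\le\mu(w^{(j)})/\mu(w^k)\le1$ and $\|Z^{(j)}\|_\infty\le1/8$. Hence

$$\omega/2\le\rho(w^{(j)})\le2\omega,\qquad\|r^{(j)}\|_\infty\le2/\gamma. \tag{4.16}$$

Apply Lemma 4.5 to $\xi_i^{(j)}$ and to $\zeta_i^{(j)}$, add the results, and substitute (3.6) and (4.16). This yields

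$$\log\frac{x_i^{k+1}s_i^{k+1}}{x_i^ks_i^k}\ge\theta\sum_{j<N}\lambda_jr_i^{(j)}+G_i^k-\Big(48+\frac1{2\gamma^2}\Big)N\theta^2 .$$

By (4.15), $\log(\mu(w^{k+1})/\mu(w^k))\le-(1-\sigma)T+\frac23T^2$. We subtract this, and use $\theta\sum_j\lambda_j=T$ and $N\theta^2=4T^2/N\le T^2/1024$, to obtain

$$\log\frac{\rho_i(w^{k+1})}{\rho_i(w^k)}\ge\sigma\theta\sum_{j<N}\lambda_j\Big(\frac1{\rho_i(w^{(j)})}-1\Big)+G_i^k-\frac{T^2}{\gamma^2}.$$

The first term on the right is always at least $-\sigma T$. By (4.16), it is at least $\sigma T$ when $\omega_i\le1/4$. Since (4.11) gives $T^2/\gamma^2\le(\sigma+\tau)T$, both (4.13) and (4.14) follow. □

**Lemma 4.7** *Every point $w^k$ generated by the algorithm lies in $\mathcal N_\gamma$, and the durations of the executed cycles sum to at most $3L$.*

**Proof.** We prove by induction that

$$\sum_{l<k}T^l\le3L\qquad\text{and}\qquad\min_i\rho_i(w^k)\ge2\gamma\exp\Big(-\tau\sum_{l<k}T^l\Big). \tag{4.17}$$

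These inequalities hold for $k=0$. They imply $w^k\in\mathcal N_\gamma$, because $3L\tau\le1/2<\log2$.

Suppose that they hold up to $k$, and that cycle $k$ is executed. Then $(x^k)^\top s^k>\epsilon$, so (4.12) and (3.7) give $\sum_{l<k}T^l\le2L$. As $T^k\le1\le L$, the first inequality holds for $k+1$.

If $\rho_i(w^k)\le1/4$, the required bound on $\rho_i(w^{k+1})$ follows from (4.14). Otherwise (4.13) and (4.11) give $\rho_i(w^{k+1})\ge\frac14\exp(-3/256)\ge\frac18\ge2\gamma$. □

The last lemma shows that a controlling index gains whenever the test (3.11) restricts the stepsize.

**Lemma 4.8** *Let $J$ be a controlling set. If cycle $k$ uses the ratio procedure and does not accept $\theta_{\max}$, then*

$$\max_{i\in J}G_i^k\ge\frac{\eta^2}{256(N+1)} .$$

**Proof.** The accepted stepsize has $\chi:=\chi(\theta)\in[\eta/2,\eta]$. So there is a point $w=w^{(j)}$, with $j<N$, and a vector $\Delta w\in\{\theta\,dw,\ \theta^2dw^c\}$ such that the largest of the numbers

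$$a_i:=|\Delta x_i|/x_i,\qquad a_i':=|\Delta s_i|/s_i\qquad(i=1,\ldots,n)$$

equals $\chi$. By (3.10), (3.11) and (4.16), we have $\theta|r_i|\le\eta^2$ and $\theta^2|u_iv_i|\le\eta^2$. Hence (3.5) gives $|a_i-a_i'|\le\eta^2$ for all $i$. In particular, some index $i_0$ has $\min\{a_{i_0},a_{i_0}'\}\ge\chi-\eta^2$.

We claim that $a_i\ge\eta/4$ for some $i\in J$.

Suppose that $J$ is of type 1, and let $t>\max_{i\in J}a_i$. The vectors $x\pm\Delta x/t$ satisfy the primal equality constraints and are nonnegative on $J$. They are therefore nonnegative, which gives $a_{i_0}\le t$. Thus $\max_Ja_i\ge\chi-\eta^2\ge\eta/4$.

If $J$ is of type 2, the same argument gives $\max_Ja_i'\ge\chi-\eta^2$. Thus $\max_Ja_i\ge\chi-2\eta^2\ge\eta/4$.

Suppose that $J$ is of type 3. Both points $w\pm\Delta w/\chi$ are feasible. Their duality gaps are at most $(1+\theta/\chi)\,x^\top s\le2(x^0)^\top s^0$, so they lie in $\mathcal K$. The variable $x_{i_0}$ is at most $2\eta$ times its value at $w$ in one of these points, and the same is true of $s_{i_0}$. Since $w\in\mathcal K$ and $2\eta<1/100$, the index $i_0$ is not settled. Hence $i_0\in J$, and the claim is proved.

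Let $i\in J$ be the index provided by the claim. If $|\theta u_i+\theta^2u_i^c|\ge\eta/8$, then the first term in (4.10) gives $G_i^k\ge\eta^2/64$. This is always the case when $\kappa=0$.

Otherwise $\kappa=1$. Since $\max\{\theta|u_i|,\theta^2|u_i^c|\}\ge\eta/4$, we must have $\theta|u_i|\ge\eta/8$. Then

$$\theta|u_i-v_i|/2=\theta|u_i-r_i/2|\ge\eta/16,$$

and the second term in (4.10) gives the result. □

We can now state the main result.

**Theorem 4.9** *Let (P) and (D) satisfy the IPM conditions. Apply the averaged PDSOC algorithm, with $\kappa\in\{0,1\}$, from a strictly feasible point, and with arbitrary centring parameters $\sigma^k\in[\underline\sigma,\overline\sigma]\subset[0,1)$. Let $\gamma$, $L$ and $\nu>0$ be as in the algorithm. Then all the points $w^k$ lie in $\mathcal N_\gamma$, and a point with $(x^k)^\top s^k\le\epsilon$ is reached after at most*

$$C\min\Big\{\Big(\sqrt n+\frac1\nu\Big)L\log^6(2n),\ \ \Big(n_*(1+\overline\sigma L)+\frac L\nu\Big)\exp\big(C\sqrt{\log(2n)}\big)\Big\} \tag{4.18}$$

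*iterations, including those of all rejected trials. The constant $C$ depends only on a positive lower bound for $\gamma$.*

**Proof.** The first assertion is part of Lemma 4.7. Consider any finite number of initial cycles. Let $I_F$ and $I_R$ be the numbers of iterations consumed in them by the fixed and the ratio procedure, and let $N_F$ and $N_R$ be the two run lengths. We have

$$N_F=\mathcal O(\log^6(2n)),\qquad N_R\le\exp\big(\mathcal O(\sqrt{\log(2n)})\big).$$

By (3.9), a cycle of the fixed procedure has duration at least $\min\{\gamma^2\nu,1/(64M)\}$. Lemma 4.7 therefore gives

$$I_F\le3LN_F\Big(64M+\frac1{\gamma^2\nu}\Big). \tag{4.19}$$

By Lemma 4.3, a cycle of the ratio procedure consumes at most

$$W:=N_R\big(N_R\log_2(20M^2)+2\big)$$

iterations. If it accepts $\theta_{\max}$, its duration is at least $\gamma^2\nu N_R^{-7}/4$. There are thus at most $12LN_R^7/(\gamma^2\nu)$ such cycles.

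To count the other cycles of the ratio procedure, we sum (4.13) over all the cycles under consideration. Since $\gamma\le\rho_i\le n$ throughout, Lemma 4.7 gives

$$\sum_kG_i^k\le\log(n/\gamma)+6\overline\sigma L+1\qquad\text{for each } i. \tag{4.20}$$

The gains are nonnegative. Summing (4.20) over a controlling set of size $n_*$, and applying Lemma 4.8 with $\eta=N_R^{-4}$, we find

$$I_R\le W\Big[\frac{12LN_R^7}{\gamma^2\nu}+256\,(N_R+1)N_R^8\,n_*\big(\log(n/\gamma)+6\overline\sigma L+1\big)\Big]. \tag{4.21}$$

For a suitable $C$, the right-hand sides of (4.19) and (4.21) are at most $C$ times the first and the second expression in the minimum in (4.18), respectively.

The rule in Step 3 ensures that $|I_F-I_R|\le\max\{N_F,W\}$. Hence

$$I_F+I_R\le2\min\{I_F,I_R\}+\max\{N_F,W\}.$$

The last term is at most $\exp(\mathcal O(\sqrt{\log(2n)}))$, so it is absorbed by either expression once $C$ is increased. The resulting bound does not depend on the number of cycles considered. The algorithm therefore stops, and (4.18) holds. □

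The next corollary is the counterpart of Theorem 4.4 and Corollary 4.7 of [4].

**Corollary 4.10** *In Theorem 4.9, let $\underline\sigma>0$ and $\tau=0$. Then the number of iterations is bounded by (1.1), with constants that depend only on $\gamma$, $\underline\sigma$ and $\overline\sigma$. If Step 1 is omitted, then $(x^k)^\top s^k\to0$, the sequence $w^k$ is bounded, and its limit points are strictly complementary solutions of (P) and (D).*

**Proof.** The bound follows from (4.18), since $\nu=\underline\sigma$ and $n_*,L\ge1$. When $\tau=0$, the tolerance enters only through Step 1. The theorem applies for every $\epsilon>0$, and the gaps decrease, so they tend to zero. Under the IPM conditions, any sequence in $\mathcal N_\gamma$ whose gaps tend to zero is bounded and has only strictly complementary solutions as limit points ([9]; see [4, Lemma 4.6]). □

## 5 Complexity when $\sigma^k$ is small or tends to zero

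The gain from averaging does not rely on the centring term in (3.1). That term is needed only to offset the loss $(T^k)^2/\gamma^2$ in Lemma 4.6, which does not involve $n$. The parameter $\tau$ allows us to do without it.

**Corollary 5.1** *In Theorem 4.9, let $\underline\sigma=0$ and $\tau=1/(6L)$. For any $\sigma^k\in[0,\overline\sigma]$, the algorithm takes*

$$\mathcal O\big((\sqrt n+L)\,L\log^6(2n)\big) \tag{5.1}$$

*iterations. If $\overline\sigma=0$, the number of iterations is also at most $(n_*+L^2)\exp(\mathcal O(\sqrt{\log(2n)}))$. The constants depend only on $\gamma$.*

**Proof.** Put $1/\nu=6L$ in (4.18). □

This covers the choice $\sigma^k=\min\{\overline\sigma,\,q\,(x^k)^\top s^k\}$, with $q>0$, that is studied in [4, (5.45)]. Here the stepsizes depend on $\epsilon$ through $\tau$, and we make no assertion about convergence of the whole sequence or about superlinear rates.

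When $\overline\sigma=0$, (3.1) defines the primal-dual affine-scaling direction. The bounds of Monteiro, Adler and Resende [17] for this direction are $\mathcal O(nL^2)$ at first order and $\mathcal O(n^{3/4}L^{3/2})$ at second order. For large $n$, (5.1) improves the former for every $L$, with $\kappa=0$. It improves the latter when $L\le n^{3/2-\delta}$ for a fixed $\delta>0$.

A small constant centring parameter is useful if a bound $\bar n\ge n_*$ is known. With $\underline\sigma=\overline\sigma=1/(2\sqrt{\bar n})$ and $\tau=0$, (4.18) is at most $(\bar n+\sqrt{\bar n}\,L)\exp(\mathcal O(\sqrt{\log(2n)}))$.

## 6 Examples of problems with a small controlling set

Deza et al. [7, 8] take (D) to be a Klee–Minty cube in $\mathbb R^m$, and add a number of redundant inequalities that is exponential in $m$. These force the central path to pass close to all the vertices of the cube. In the construction of [8], a method that follows the path closely needs $\Omega(\sqrt{n/\log^3n})$ iterations.

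The $2m$ inequalities of the cube form a controlling set of type 2, so $n_*=\mathcal O(\log n)$. From a point of the central path, Corollary 4.10 gives $n^{o(1)}L$ iterations. There is no conflict with [8]. The products associated with the facets of the cube can grow far above the mean product, so the iterates can leave the path while remaining in $\mathcal N_\gamma$.

These problems have small rank, and the method of [13] is also fast on them. We now show that a small $n_*$ does not require a small rank. Take any pair of problems with $n_0$ variables that satisfies the IPM conditions, and a strictly feasible point with mean product $\mu$. Append $n_0$ independent copies of

$$\min\ x'\quad\text{subject to}\quad x'+x''=\beta,\ \ x',x''\ge0,$$

so that $n=3n_0$, and let $\beta:=4n\mu$. The dual slacks of a copy satisfy $s'=1+s''$, and its duality gap is $x'+\beta s''$.

Start each copy at $x'=\mu$ and $s''=\mu/\beta$. Its two products are $\mu(1\pm1/(4n))$, so neither $\mu$ nor $\gamma$ changes. On $\mathcal K$ we have $x'+\beta s''\le2n\mu=\beta/2$, and therefore

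$$\beta/2\le x''\le\beta,\qquad1\le s'\le3/2 .$$

All the appended indices are thus settled, while $\min\{m,n-m\}\ge n/3$ for the enlarged problem.

Now let the original dual problem be a cube of dimension $\mathcal O(\log n_0)$, with redundant inequalities far enough away that their slacks vary over the cube by a factor of at most $100$. These indices are settled too. The enlarged problem then has $n_*=\mathcal O(\log n)$, and its central path projects onto the original one. For a starting point with $\gamma$ bounded away from zero, (1.1) is $n^{o(1)}L$, whereas the bounds in [1, 11, 13, 14, 15] are all at least of order $\sqrt nL$.

## 7 Conclusions

We have combined the PDSOC step with periodic averaging. For strictly feasible starting points and centring parameters in a fixed closed subinterval of $(0,1)$, this replaces the factor $n^{3/4}$ of [4] by $\min\{\sqrt n\log^6n,\ n_*n^{o(1)}\}$. The centring parameters need not be monotone, and a polynomial bound survives when they vanish. The main estimate is (4.20), which bounds the total gain of each variable and hence the number of cycles that it can shorten.

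The run lengths required by our proofs are far too large for practical use, and we have performed no numerical experiments. We do not know whether the factor $\exp(C\sqrt{\log(2n)})$ can be made polylogarithmic, or whether the standard directions admit a bound that is polynomial in the rank and subpolynomial in $n$.

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. Optim.*, 16:400–417, 2005.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

[3] D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Programming*, 201:133–184, 2023.

[4] C. Cartis. On the convergence of a primal-dual second-order corrector interior point algorithm for linear programming. Technical report, Oxford University Computing Laboratory, 2005.

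[5] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, New York, 1966.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[7] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky. The central path visits all the vertices of the Klee–Minty cube. *Optim. Methods Softw.*, 21:851–865, 2006.

[8] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Programming*, 113:1–14, 2008.

[9] O. Güler and Y. Ye. Convergence behavior of interior-point algorithms. *Math. Programming*, 60:215–228, 1993.

[10] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, Berlin, second edition, 2006.

[11] P.-F. Hung and Y. Ye. An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods. *SIAM J. Optim.*, 6:570–586, 1996.

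[12] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In *Progress in Mathematical Programming*, pages 29–47. Springer, New York, 1989.

[13] Y. T. Lee and A. Sidford. Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow. In *Proc. 55th FOCS*, pages 424–433, 2014.

[14] C. Liu, H. Liu, and W. Cong. An $O(\sqrt nL)$ iteration primal-dual second-order corrector algorithm for linear programming. *Optim. Lett.*, 5:729–743, 2011.

[15] X. Liu and F. A. Potra. Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path. *SIAM J. Optim.*, 17:871–890, 2006.

[16] A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. In *Proc. 54th FOCS*, pages 253–262, 2013.

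[17] R. D. C. Monteiro, I. Adler, and M. G. C. Resende. A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.*, 15:191–214, 1990.

[18] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, 1997.

[19] Y. Zhang and D. T. Zhang. On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms. *Math. Programming*, 68:303–318, 1995.
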